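# STRONG IP FORMULATIONS CAN NEED EXPONENTIAL SIZE EVEN WITH AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following Hojny, call a convex set a $\frac1\lambda$-relaxation of $X\subseteq\{0,1\}^n$ if it contains the same $\frac1\lambda$-integral points of the unit cube as $\operatorname{conv}(X)$. We bound the size of such relaxations from below when auxiliary variables, arbitrary real coefficients, and semidefinite constraints are allowed. For certain sets $X$, almost all half-integral points have $\ell_1$-distance $\Omega(n)$ from $\operatorname{conv}(X)$, yet every linear or semidefinite relaxation of size $2^{o(n)}$ contains almost all of them. We deduce that the smallest $\frac1\lambda$-relaxation of the tours on $n$ cities has size $2^{\Theta(n)}$ for every $\lambda\ge2$. For stable sets, cuts, and knapsacks on $n$ nodes or items, the same holds in the worst case for every $\lambda\ge3$. For tours, stable sets, and cuts, these ranges of $\lambda$ are best possible.

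## 1. Introduction

An integer programming (IP) formulation of $X\subseteq\{0,1\}^n$ has to classify the binary points correctly, whereas a description of $\operatorname{conv}(X)$ has to classify all points. Hojny [12] introduced a scale between these extremes: a $\frac1\lambda$-relaxation has to be correct on the grid $\{0,\frac1\lambda,\dots,1\}^n$. He showed that already $\frac12$-relaxations can need exponentially large coefficients.

His result concerns the original space, and this restriction matters. His example for $\lambda=2$, the orbisack, has a small extended formulation with coefficients in $\{0,\pm1\}$, see [14]. One might therefore hope that auxiliary variables make strong formulations cheap, at least on coarse grids. This leads to two questions. (Q1) How many infeasible grid points can a small extended formulation cut off? (Q2) For which $\lambda$ do classical problems have small extended $\frac1\lambda$-relaxations?

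Both ends of the scale have been studied. For $\lambda=1$, exponential lower bounds are known by counting, but a superpolynomial bound for an explicit set would be a circuit lower bound [13]. For $\operatorname{conv}(X)$ itself, there are lower bounds on linear [6, 10, 21] and semidefinite [15, 16, 17] formulations. Closest to this article is the work of Pelleriti and Pokutta [18]. They prove semidefinite lower bounds of $2^{\Omega(n)}$ for knapsack and stable set polytopes, and for approximations of the stable set and traveling salesman problems.

Such bounds show that a small relaxation contains some infeasible point, but they do not control its denominators. Moreover, all half-integral points but one lie on the boundary of the cube, where a good approximation need not contain them. The difference is real: approximating stable sets within any constant factor can need size $2^{\Omega(n)}$ [18], while $\frac12$-relaxations of polynomial size always exist.

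In Section 2, we answer (Q1). For certain sets $X$ and every fixed $\lambda\ge2$, all but a $2^{-\Omega(n)}$ fraction of the grid lies far from $\operatorname{conv}(X)$, and a relaxation of size $2^{o(n)}$ cuts off only a $2^{-\Omega(n)}$ fraction. In Section 3, we use reductions that control denominators to obtain the following answers to (Q2). The middle column follows from classical formulations, and the last column is our result.

| Feasible set | Polynomial size always suffices | Worst-case size is $2^{\Theta(n)}$ |
|---|---|---|
| tours on $n$ cities | $\lambda=1$ | $\lambda\ge2$ |
| stable sets of an $n$-node graph | $\lambda\le2$ | $\lambda\ge3$ |
| cuts of an $n$-node graph | $\lambda\le2$ | $\lambda\ge3$ |
| knapsack with $n$ items | $\lambda=1$ | $\lambda\ge3$ |

The lower bounds hold for semidefinite formulations with arbitrary real coefficients, and the upper bounds are attained by linear ones. Since $\operatorname{conv}(X)$ is a $\frac1\lambda$-relaxation, the lower bounds strengthen the $2^{\Omega(n)}$ bounds for exact formulations of these polytopes. We do not settle the case $\lambda=2$ for knapsacks.

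## 2. Lower Bounds on the Size of Strong Extended Formulations

Let $\Lambda^n_\lambda:=\{0,\frac1\lambda,\dots,1\}^n$ for $\lambda\in\mathbb Z_{>0}$. A set $Q\subseteq\mathbb R^n$ has a *lift of size* $r\ge1$ if
$$Q=\{x:\ E(x,y)=0\text{ and }M(x,y)\succeq0\text{ for some real vector }y\},$$
where $E$ and $M$ are affine maps and $M$ takes values in the symmetric $r\times r$ matrices. A linear extended formulation with $r$ inequalities is the case of diagonal $M$. Every affine preimage of $Q$ has a lift of the same size.

**Definition 1.** Let $\emptyset\ne X\subseteq\{0,1\}^n$. A convex set $Q$ is a *$\frac1\lambda$-relaxation* of $X$ if $Q\cap\Lambda^n_\lambda=\operatorname{conv}(X)\cap\Lambda^n_\lambda$. We denote by $\operatorname{sx}_\lambda(X)$ the smallest size of a lift of such a set.

Writing points as convex combinations of $X$ shows $\operatorname{sx}_\lambda(X)\le|X|\le2^n$.

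**Example 2.** If a Boolean circuit with $g$ gates recognizes $X$, then linearizing the gates gives a 1-relaxation with a linear lift of size $O(n+g)$, see [13, 23]. Thus $\operatorname{sx}_1$ is polynomial for all sets in the table.

**Example 3.** Let $z\in\Lambda_2^V$ satisfy the edge and odd cycle inequalities of the stable set polytope of a graph $(V,E)$. The nodes of value $\frac12$ induce a bipartite graph, and all neighbors of a node of value 1 have value 0. Hence $z$ is the midpoint of two stable sets.

Similarly, let $z\in\Lambda_2^E$ satisfy the cycle inequalities of the cut polytope. Then every cycle of integral edges has an even number of 1-edges, and no cycle has exactly one fractional edge. So $z$ prescribes a bipartition of each component of the subgraph of integral edges, and fractional edges join different components. Swapping the sides of each component independently at random gives a random cut with mean $z$.

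Both systems have linear lifts of polynomial size [2, 23]. Thus $\operatorname{sx}_2$ is polynomial for the stable sets and for the cuts of every graph.

**Observation 4.** *Every $\frac1{\lambda+1}$-relaxation $Q$ of $X$ is a $\frac1\lambda$-relaxation. Hence $\operatorname{sx}_\lambda(X)$ is nondecreasing in $\lambda$.*

*Proof.* By convexity, $\operatorname{conv}(X)\subseteq Q$. Suppose $z\in Q\cap\Lambda^n_\lambda$ lies outside $\operatorname{conv}(X)$. Then $z$ violates a valid inequality that is tight at some $x\in X$. The point $(\lambda z+x)/(\lambda+1)\in Q\cap\Lambda^n_{\lambda+1}$ violates it too, a contradiction. □

Our answer to (Q1) is the following.

**Theorem 5.** *There are constants $k\in\mathbb Z_{>0}$ and $\gamma>0$ such that, for every sufficiently large multiple $n$ of $k$, some nonempty $X\subseteq\{0,1\}^n$ has the following properties. Here $\lambda\ge2$ is arbitrary and $z$ is uniformly distributed on $\Lambda^n_\lambda$.*

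(a) *With probability at least $1-2^{-\gamma n}$, the $\ell_1$-distance from $z$ to $\operatorname{conv}(X)$ is at least $n/k$.*

(b) *If $Q\supseteq X$ has a lift of size $r$, then $\Pr[z\notin Q]\le\lambda r\,2^{-\gamma n}$.*

(c) *There is a 3-CNF formula $\varphi$ with $O(n)$ variables and clauses such that $X=\{x:\varphi(x,w)\text{ holds for some }w\}$.*

*In particular, $\operatorname{sx}_\lambda(X)\ge2^{\gamma n-2}$ for every $\lambda\ge2$.*

To prove Theorem 5, we first show that small relaxations of certain codes contain most vertices of a small cube around the center. We then embed such a code into faces of the unit cube at random, in such a way that grid points become averages of embedded vertices.

### 2.1. Relaxations of Sets with Bounded Independence

A distribution on $\{\pm1\}^N$ is *$t$-wise uniform* if any $t$ or fewer coordinates are independent uniform signs. Polynomials of degree at most $t$ then have the same mean as under the uniform distribution. We identify functions on $\{\pm1\}^N$ with multilinear polynomials and write $x^S=\prod_{i\in S}x_i$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

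**Proposition 6.** *Let $0<\theta\le\frac12$ and $d\in\mathbb Z_{>0}$. Let $C=-C\subseteq\{\pm1\}^N$ be the support of a $4d$-wise uniform distribution $\mu$. If $Q\supseteq C$ has a lift of size $r$, then a uniform $b\in\{\pm1\}^N$ satisfies*
$$\Pr\big[\tfrac\theta2b\notin Q\big]\le2(r+1)\,2^{-d/2}e^{2\theta^4N}.$$

A bound of this kind can also be deduced from [18, Main Theorem 1]; see [5] for earlier average-case bounds on linear programs. Applying noise to semidefinite factors is an idea of Kothari and Lin [15], and the truncated kernel below is that of [18]. We only need the range $d\ge10\theta^4N$, in which the following elementary lemma can replace their approximation theorems.

**Lemma 7.** *Let $\theta$ and $d$ be as above, and let $A$ be a function on $\{\pm1\}^N$ whose values are positive semidefinite matrices. There is a matrix polynomial $H$ of degree at most $2d$ that is positive semidefinite on $\{\pm1\}^N$ and satisfies, for uniform $x$,*
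$$\mathbb E\|A(\theta x)-H(x)\|^2\le2^{-d}e^{4\theta^4N}\,\mathbb E\|A(x)\|^2.$$

*Proof.* We first find a positive semidefinite block matrix $W=(W_{S,T})_{S,T\subseteq[N]}$ such that
$$A(\theta x)=\sum_{S,T}\theta^{|S|+|T|}x^Sx^TW_{S,T}\ \text{ on }\{\pm1\}^N,\qquad\|W\|^2\le\mathbb E\|A(x)\|^2.\tag{1}$$

Let $N=1$ and $A(x)=A_0+xA_1$. Write the positive semidefinite square roots of $A(\pm1)$ as $B_0\pm B_1$. Then $A_0=B_0^2+B_1^2$ and $A_1=B_0B_1+B_1B_0$. The matrix
$$W=\begin{pmatrix}B_0^2+(1-\theta^2)B_1^2&B_0B_1\\B_1B_0&B_1^2\end{pmatrix}$$
is positive semidefinite and satisfies the identity in (1). Its upper left block lies between $0$ and $A_0$ in the semidefinite order, so its norm is at most $\|A_0\|$. Since $B_0\pm B_1\succeq0$,
$$\operatorname{tr}(B_0B_1B_0B_1)-\operatorname{tr}(B_1^4)=\big\langle B_0+B_1,\ B_1(B_0-B_1)B_1\big\rangle\ge0.$$
Therefore
$$\|A_1\|^2=2\|B_0B_1\|^2+2\operatorname{tr}(B_0B_1B_0B_1)\ge2\|B_0B_1\|^2+\|B_1^2\|^2.$$
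This gives $\|W\|^2\le\|A_0\|^2+\|A_1\|^2=\mathbb E\|A(x)\|^2$.

For general $N$, we treat one variable at a time, starting from $W^0=A$. Suppose $W^j$ has positive semidefinite values and
$$A(\theta x_1,\dots,\theta x_j,x_{j+1},\dots,x_N)=\sum_{S,T\subseteq[j]}\theta^{|S|+|T|}x^Sx^T\,W^j_{S,T}(x_{j+1},\dots,x_N).$$
For each choice of signs $x_{j+2},\dots,x_N$, apply the one-variable construction to the whole block matrix $W^j$, viewed as a function of $x_{j+1}$. Call the result $W^{j+1}$. Both sides above are affine in $x_{j+1}$, so the identity holds for $j+1$. Moreover, $\mathbb E\|W^{j+1}\|^2\le\mathbb E\|W^j\|^2$. Thus $W=W^N$ satisfies (1).

Let $H$ consist of the terms of (1) with $|S|,|T|\le d$. It has degree at most $2d$, and it is positive semidefinite on the cube because $W\succeq0$. The coefficient of $x^U$ in $A(\theta x)-H(x)$ is the sum of $\theta^{|S|+|T|}W_{S,T}$ over the omitted pairs with $S\triangle T=U$. These pairs have $|S|+|T|>d$, so the squares of their weights sum to at most
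$$2^{-d}\sum_{S\triangle T=U}(2\theta^2)^{|S|+|T|}=2^{-d}(4\theta^2)^{|U|}(1+4\theta^4)^{N-|U|}\le2^{-d}e^{4\theta^4N}.$$
Apply the Cauchy–Schwarz inequality to each coefficient and sum over $U$. Parseval's identity and (1) give the assertion. □

*Proof of Proposition 6.* Let $p$ be the probability in question. By pairwise uniformity, every nonzero linear function is positive somewhere on $C$. If $\frac\theta2b\notin Q$, separation thus gives an affine function $\ell_b$ that is nonnegative on $Q$ and satisfies $\ell_b(0)=1$ and $\ell_b(\frac\theta2b)=0$. For all other $b$, set $\ell_b=0$. Using $C=-C$, we get
$$\mathbb E_b\,\ell_b(\theta b)=-p\qquad\text{and}\qquad0\le\ell_b\le2\ \text{ on }C.$$

There are positive semidefinite matrices of order at most $r+1$ with
$$\ell_b(c)=\langle A(b),P(c)\rangle\qquad(b\in\{\pm1\}^N,\ c\in C).\tag{2}$$
This is the usual factorization argument [11]. Restricting $M$ to the smallest face of the semidefinite cone that contains its feasible values makes the lift strictly feasible. Conic duality then writes $\ell_b$ as the inner product of $M$ with a positive semidefinite matrix, plus a nonnegative constant. The constant takes one further diagonal entry.

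Next we rescale the factors, in the spirit of [4]. We may assume $p>0$. Compress all matrices to the sum of the ranges of the $A(b)$. Let $\bar A\succ0$ maximize the determinant over the convex hull of the $A(b)$. A change of basis that preserves (2) makes $\bar A=I$. The derivative of $\det((1-t)I+tA(b))$ at $t=0$ is nonpositive, so
$$\|A(b)\|\le\operatorname{tr}A(b)\le r+1.$$
Furthermore, $\operatorname{tr}P(c)=\langle\bar A,P(c)\rangle$ is a convex combination of the values $\ell_b(c)$. Hence $\|P(c)\|\le2$.

Let $K(x,b)=\sum_{|S|\le2d}\theta^{|S|}x^Sb^S$. Since $2d+1\le4d$,
$$\mathbb E_{c\sim\mu}K(c,b)\ell_b(c)=\ell_b(\theta b).$$
The polynomial $F(x):=\mathbb E_bK(x,b)A(b)$ is the part of $A(\theta x)$ of degree at most $2d$. With $H$ from Lemma 7, we obtain
$$p=-\mathbb E_\mu\langle F(c),P(c)\rangle\le\mathbb E_\mu\langle H(c)-F(c),P(c)\rangle\le2\big(\mathbb E_\mu\|H(c)-F(c)\|^2\big)^{1/2}.$$
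The polynomial $\|H-F\|^2$ has degree at most $4d$, so we may replace $\mu$ by the uniform distribution. There, $H-F$ is the orthogonal projection of $H(x)-A(\theta x)$ onto degrees at most $2d$. Lemma 7 completes the proof. □

### 2.2. The Construction

We need a code that is small enough to have a thin convex hull but independent enough for Proposition 6. The standard estimate for random sparse matrices provides one.

**Lemma 8.** *Let $\theta>0$ be sufficiently small and $N$ sufficiently large in terms of $\theta$. Put $m=\lceil\theta^3N\rceil$ and $d=\lceil10\theta^4N\rceil$. There is a matrix $\Gamma\in\mathbb F_2^{N\times m}$ whose rows have odd weight at most 9 and in which any $4d$ rows are linearly independent.*

*Proof.* Let every row be a sum of nine unit vectors, all chosen independently and uniformly. If $j$ given rows sum to zero, their $9j$ unit vectors can be split into equal pairs. This has probability at most $(9j/m)^{9j/2}$. For $j\le4d\le41\theta m$, the probability that some $j$ rows sum to zero is therefore at most
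$$\Big(\frac{eN}j\Big)^j\Big(\frac{9j}m\Big)^{9j/2}=\Big(\frac{9eN}m\Big(\frac{9j}m\Big)^{7/2}\Big)^j\le\big(9e\,\theta^{-3}(369\theta)^{7/2}\big)^j\le3^{-j}.$$
These probabilities sum to less than 1. □

Fix a sufficiently large multiple $h$ of 10, and set
$$k=h^5,\qquad\theta=h^{-2},\qquad n=kN.$$
With $\Gamma$ from Lemma 8, let $C$ consist of the vectors $((-1)^{(\Gamma v)_i})_{i\in[N]}$ for $v\in\mathbb F_2^m$. Then $|C|\le2^m$, and $C=-C$ because $\Gamma\mathbf1=\mathbf1$. A uniform $v$ induces a $4d$-wise uniform distribution on $C$. As $2^{-5}e^2<e^{-1}$, the bound of Proposition 6 is at most $4re^{-\theta^4N}$.

Split the $n$ coordinates into $N$ blocks of length $k$. Let $s_i(x)$ be the sum of the coordinates in block $i$, minus $k/2$. The set in Theorem 5 is
$$X=\Big\{x\in\{0,1\}^n:\ \text{for some }c\in C,\ s_i(x)=\tfrac k{10}c_i\text{ for all but at most }\tfrac Nk\text{ indices }i\Big\}.$$

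### 2.3. From Interior Points to Grid Points

The next lemma transfers bounds from randomly rounded points back to the original ones. Its loss does not depend on the number of blocks.

**Lemma 9.** *Let $Q$ be convex and $z\notin Q$. Let $y$ be a random vector with mean $z$ that consists of independent blocks. Suppose each block takes finitely many values, with probabilities that are multiples of $1/L$ for an integer $L$. Then $\Pr[y\notin Q]\ge1/L$.*

*Proof.* Write block $i$ as a function of a uniform $\omega_i\in\mathbb Z_L$, with independent $\omega_i$. For every $\omega$, the $L$ points $y(\omega+j\mathbf1)$, $j\in\mathbb Z_L$, have average $z$. Hence at least one of them lies outside $Q$. □

We can now prove the main result.

*Proof of Theorem 5.* All implied constants depend only on $h$.

(a) The coordinates of $z$ are independent, are symmetric about $\frac12$, and have variance $\nu\ge\frac1{12}$. Thus $\mathbb Es_i(z)^2=k\nu$ and $\mathbb Es_i(z)^4\le3k^2\nu^2+k\nu/4\le4k^2\nu^2$. Hölder's inequality gives
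$$\mathbb E|s_i(z)|\ge\tfrac12\sqrt{k\nu}\ge\sqrt k/7.$$

Let $\sigma_i$ be the sign of $s_i(z)$, chosen by a fair coin if $s_i(z)=0$. Then $\sigma$ is uniform on $\{\pm1\}^N$. Put $g(x)=\sum_i\sigma_is_i(x)$. By Hoeffding's inequality, $g(z)\ge\sqrt kN/8$ with probability $1-e^{-\Omega(N)}$. By the same inequality, $\max_{c\in C}\sigma^\top c\le2\sqrt{mN}$ with probability at least $1-2^me^{-2m}$.

Suppose both events occur. For large $N$ we have $m\le4h^{-6}N$, so every $x\in X$ satisfies
$$g(x)\le\frac k{10}\cdot2\sqrt{mN}+k\cdot\frac Nk\le(h^2+1)N\le\frac{h^{5/2}}8N-N\le g(z)-N.$$
The coefficients of $g$ are $\pm1$. Hence $z$ has $\ell_1$-distance at least $N$ from $\operatorname{conv}(X)$.

(b) We round $z$ in two steps.

*First rounding.* Round the coordinates independently to neighboring values in $\{0,\frac12,1\}$, preserving their means, and call the result $z'$. The rounding probabilities are multiples of $1/\lambda$, so Lemma 9 gives
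$$\Pr[z\notin Q]\le\lambda\Pr[z'\notin Q].\tag{3}$$
The coordinates of $z'$ are independent, identically distributed, and symmetric about $\frac12$. Each equals $\frac12$ with probability $2\lfloor\lambda^2/4\rfloor/(\lambda(\lambda+1))\ge\frac13$.

Call block $i$ *good* if it has at least $k/4$ fractional coordinates and $|s_i(z')|\le\theta k/20$. By Hoeffding's inequality, a block is bad with probability at most $e^{-k/72}+2e^{-h/200}\le\frac1{2k}$. So there are more than $N/k$ bad blocks with probability at most $e^{-N/(2k^2)}$.

*Second rounding.* Given $z'$, choose vectors $u_i^+,u_i^-\in\{0,1\}^k$ and a sign $b_i$ independently for each block.

- If the block is bad, round its fractional coordinates by fair coins and let $u_i^+=u_i^-$ be the result. Let $b_i$ be an independent uniform sign.
- If the block is good, order its fractional coordinates uniformly at random. Obtain $u_i^\pm$ by rounding an initial segment up and the rest down, so that $u_i^\pm$ has $k/2\pm k/10$ ones. This is possible because $k/8-|s_i(z')|\ge k/10$. Independently, choose $b_i$ with mean $20s_i(z')/(\theta k)\in[-1,1]$.

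Let $R$ record the set of bad blocks and all vectors $u_i^\pm$. Define an affine map $\pi_R:\mathbb R^N\to\mathbb R^n$ blockwise by
$$\pi_R(c)_i=\tfrac{1+c_i}2u_i^++\tfrac{1-c_i}2u_i^-,$$
and put $y=\pi_R(\frac\theta2b)$.

We claim that $\mathbb E[y\mid z']=z'$. This is clear on bad blocks. On a good block, $\mathbb E[y\mid z']$ agrees with $z'$ in the integral coordinates and is constant on the others by symmetry. It also has the correct sum, since $s_i(y)=\theta kb_i/20$. This proves the claim.

A block of $z'$ has finitely many possible values, and all probabilities in the second rounding are rational. They thus have a common denominator $L$ depending only on $h$. Lemma 9 gives
$$\Pr[z'\notin Q]\le L\Pr[y\notin Q].\tag{4}$$

*Conditioning.* We now condition on $R$ rather than on $z'$, a device reminiscent of the random partitions in [20, 21]. We show that $b$ is uniform and independent of $R$. The blocks are independent and the statement is clear for bad blocks, so condition on block $i$ being good.

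Complementing the block preserves its distribution and negates $s_i(z')$. Hence $b_i$ is uniform. Permuting the coordinates of the block preserves the joint distribution of $(u_i^-,u_i^+,b_i)$. These permutations act transitively on the pairs $u^-\le u^+$ with the prescribed numbers of ones. Thus $(u_i^-,u_i^+)$ is uniform on these pairs for either value of $b_i$, which proves independence.

Fix $R$ with at most $N/k$ bad blocks. Then $\pi_R(C)\subseteq X$. So $\pi_R^{-1}(Q)$ contains $C$ and has a lift of size $r$, and Proposition 6 yields $\Pr[y\notin Q\mid R]\le4re^{-\theta^4N}$. Together with (3) and (4),
$$\Pr[z\notin Q]\le\lambda L\big(e^{-N/(2k^2)}+4re^{-\theta^4N}\big)\le\lambda r\,2^{-\gamma n}$$
for a suitable $\gamma>0$ and all large $n$.

(c) Given $x$ and $v\in\mathbb F_2^m$, the condition on one block involves at most $k+9$ bits. Counting the violated conditions and comparing the count with $N/k$ takes $O(N)$ gates. Introducing a variable for every gate gives $\varphi$.

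Finally, if a $\frac12$-relaxation has a lift of size $r$, then (a) and (b) imply $1-2^{-\gamma n}\le2r\,2^{-\gamma n}$. Hence $r\ge2^{\gamma n-2}$, and Observation 4 covers all $\lambda\ge2$. □

**Remark 10.** Part (b) fails for $\lambda=1$. A circuit of linear size tests whether $|s_i(x)|=k/10$ for all but $N/k$ blocks. By Example 2, a relaxation of linear size therefore cuts off almost all binary points.

## 3. Strong Formulations of Classical Problems

Lower bounds on extended formulations are usually transferred by projecting faces. This does not suffice here, because a grid point need not be the projection of a grid point of the relaxation. We use affine sections instead.

**Observation 11.** *Let $X\subseteq\{0,1\}^n$ and $Y\subseteq\{0,1\}^{n'}$ be nonempty. Let $\iota$ be an affine map with $\iota(\Lambda^n_2)\subseteq\Lambda^{n'}_\lambda$ such that, for all $z\in[0,1]^n$,*
$$z\in\operatorname{conv}(X)\iff\iota(z)\in\operatorname{conv}(Y).\tag{5}$$
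*Then $\operatorname{sx}_\lambda(Y)\ge\operatorname{sx}_2(X)$.*

Indeed, the preimage of a $\frac1\lambda$-relaxation of $Y$ is a $\frac12$-relaxation of $X$. This leads to our answer to (Q2).

**Theorem 12.** *There is a constant $\delta>0$ such that, for all sufficiently large $n$, we have $\operatorname{sx}_\lambda(Y)\ge2^{\delta n}$ in each of the following cases:*

(a) *$\lambda\ge2$ and $Y\subseteq\{0,1\}^n$ is a suitable set defined by $O(n)$ inequalities with coefficients in $\{0,\pm1\}$;*

(b) *$\lambda\ge2$ and $Y$ is the set of edge incidence vectors of Hamiltonian cycles of $K_n$;*

(c) *$\lambda\ge3$ and $Y$ is the set of stable sets of a suitable graph with $n$ nodes and $O(n)$ edges;*

(d) *$\lambda\ge3$ and $Y$ is the set of cuts of a suitable graph with $n$ nodes and $O(n)$ edges, or a suitable knapsack set with $n$ items.*

These bounds are tight up to the value of $\delta$. For tours, the Bellman–Held–Karp dynamic program gives a linear lift of size $O(n^22^n)$. In the other cases, $|Y|\le2^n$.

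In the proofs, $X\subseteq\{0,1\}^n$ and $\varphi$ are those of Theorem 5, and we construct instances of size $O(n)$. The remaining sizes are reached by adding variables fixed to zero, adding isolated nodes, or subdividing an edge that all tours use. We regard a literal as the affine function $x_i$ or $1-x_i$.

### 3.1. Half-Integral Points and Tours

*Proof of Theorem 12(a).* Introduce one more binary variable $t$, and let
$$Y=\{(x,w,t):\ \varphi(x,w\oplus t\mathbf1)\text{ holds}\}.$$
Each clause of $\varphi$ becomes two clauses with at most four literals, and each of these is an inequality with coefficients in $\{0,\pm1\}$.

Put $\iota(z)=(z,\frac12\mathbf1,\frac12)$. If $\varphi(x,w)$ holds, then $\iota(x)$ is the midpoint of the points $(x,w,0)$ and $(x,\mathbf1-w,1)$ of $Y$. Conversely, $Y$ projects onto $X$. Hence (5) holds, and Observation 11 applies. □

For tours, we make every edge variable a literal or a constant. The clause gadget is a small permutation branching program in the spirit of [3]. Occurrences of a variable are linked by a directed form of the classical exclusive-or gadget [8].

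*Proof of Theorem 12(b).* Take the 4-CNF formula defining the set $Y$ from part (a). By adding tautological clauses, we may assume that every variable occurs. Order the clauses cyclically.

For a clause $\ell_1\vee\dots\vee\ell_q$, create nodes $(j,a)$ with $0\le j\le q$ and $a\in\mathbb Z_5$, and the following arcs:

- $(j-1,a)\to(j,a+1)$ with label $\ell_j$, and $(j-1,a)\to(j,a)$ with label $\bar\ell_j$;
- $(q,a)\to(0,a)$ with label 1, for $a\ne0$;
- an arc with label 1 from $(q,0)$ to the node $(0,0)$ of the next clause.

The arcs from layer $j-1$ to layer $j$ form a 10-cycle when directions are ignored. A cover of the nodes by disjoint directed cycles therefore uses either the five arcs labeled $\ell_j$ or the five labeled $\bar\ell_j$. So such covers correspond to assignments of truth values to the individual occurrences of literals.

If a clause has $e$ true literals, one pass through its layers adds $e$ to the second coordinate. For $1\le e\le4$, the path entering at $(0,0)$ makes five passes and visits all nodes of the gadget. For $e=0$, there are subtours. Hence the cover is a Hamiltonian cycle exactly if every clause has a true literal.

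For every two consecutive occurrences of a variable $\xi$, take an arc $u\to v$ labeled $\xi$ from the first and an arc $u'\to v'$ labeled $\bar\xi$ from the second. No arc is taken twice. Using three new nodes, replace these arcs by the paths
$$u\to p_1\to p_2\to p_3\to v\qquad\text{and}\qquad u'\to p_3\to p_2\to p_1\to v',$$
whose arcs inherit the respective labels. To visit $p_2$, a Hamiltonian cycle must use one of these paths entirely and no arc of the other. This forces the two occurrences to agree. The Hamiltonian cycles now correspond to the points of $Y$, and each uses exactly the arcs whose labels evaluate to 1.

Finally, replace each node $v$ by an undirected path $v^{\rm in},v^{\rm mid},v^{\rm out}$ with labels 1. Replace each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$ with the same label. This preserves Hamiltonian cycles. Give label 0 to all other edges of the complete graph on these $O(n)$ nodes.

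Evaluating the labels defines an injective affine map $\iota$ that preserves half-integrality. It maps $\operatorname{conv}(Y)$ onto the face of the traveling salesman polytope on which the edges labeled 0 vanish. These edges vanish on the whole image of $\iota$, so (5) holds for $Y$ and the set of tours. Observation 11 and part (a) give the bound. □

### 3.2. Third-Integral Points, Stable Sets, Cuts, and Knapsacks

By Example 3, stable sets need a finer grid. We encode the witness $w$ in a 3-coloring and hide it by permuting the colors, as in the zero-knowledge proof of [9].

*Proof of Theorem 12(c).* The standard reduction from 3-SAT to 3-colorability [7] turns $\varphi$ into a graph $G_0$ with $O(n)$ nodes and edges. It contains a triangle $\mathsf t,\mathsf f,\mathsf o$ and a triangle $\mathsf o,\ell,\bar\ell$ for each pair of opposite literals. A literal is read as true if it has the color of $\mathsf t$. A truth assignment extends to a proper 3-coloring exactly if it satisfies $\varphi$.

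For each of the $2n$ literals $\ell\in\{x_i,\bar x_i\}$, add to $G_0$ a node $\ell'$ adjacent to $\mathsf f$ and $\bar\ell$. If $\ell$ is false, then $\mathsf t,\ell,\ell'$ must have three different colors. If $\ell$ is true, they can all have the same color.

The graph $G$ has a node $(v,a)$ for every node $v$ of $G_0$ and every color $a\in\mathbb Z_3$. The three copies of $v$ form a triangle, and $(u,a)$ is adjacent to $(v,a)$ whenever $uv$ is an edge of $G_0$. For each of the $2n$ literals $\ell$ and each color $a$, there is a further node $[\ell,a]$, adjacent to $(\mathsf t,a)$, $(\ell,a)$, and $(\ell',a)$. Define
$$\iota(z)_{(v,a)}=\tfrac13,\qquad\iota(z)_{[\ell,a]}=\tfrac23\,\ell(z).$$
This map takes half-integral points to third-integral points. It remains to check (5).

Let $x\in X$. Choose a corresponding coloring in which $\ell'$ has the color of $\mathsf t$ whenever $\ell$ is true. Take all nodes $(v,a)$ such that $v$ has color $a$. Add all nodes $[\ell,a]$ such that $\ell$ is true and $a$ is not the color of $\mathsf t$. The result is a stable set, and its average over the three cyclic shifts of the colors is $\iota(x)$.

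Conversely, suppose $\iota(z)$ is the mean of a random stable set $S$. Each triangle $\{v\}\times\mathbb Z_3$ has total value 1, so $S$ always meets it. Thus $S$ defines a proper coloring, and hence a random point $x\in X$. It contains at most two of the nodes $[\ell,a]$, and none if $\ell$ is false. Taking expectations gives $2\ell(z)\le2\ell(\mathbb Ex)$. Applying this to $\ell=x_i$ and $\ell=\bar x_i$ shows $z=\mathbb Ex\in\operatorname{conv}(X)$. □

*Proof of Theorem 12(d).* Let $G=(V,E)$ and $\iota$ be as in part (c). For every $z\in[0,1]^n$, the point $\iota(z)$ satisfies the edge inequalities of $G$.

For cuts, add a node 0 adjacent to all of $V$. Define $\kappa(x)_{0v}=x_v$ for $v\in V$ and $\kappa(x)_{uv}=x_u+x_v$ for $uv\in E$. The inequalities $y_{uv}\le y_{0u}+y_{0v}$ are valid for the cut polytope. A cut satisfies all of them with equality exactly if its side not containing 0 is stable.

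For knapsacks, we use the encoding from [1, 19] in the sparse form of [22]. Number the edges $e_j=u_jv_j$ and consider
$$\sum_j4^j(x_{u_j}+x_{v_j}+y_j)\le\sum_j4^j.$$
There are no carries in base 4, so a binary point attains equality exactly if $x_{u_j}+x_{v_j}+y_j=1$ for all $j$. Define $\kappa(x)=(x,(1-x_{u_j}-x_{v_j})_j)$.

In both cases, $\kappa$ is injective and maps the stable set polytope onto a face. The equations of that face hold on the whole image of $\kappa$. Hence $\kappa\circ\iota$ satisfies (5). It maps half-integral points to third-integral points, and these lie in the unit cube by the edge inequalities. Observation 11 completes the proof. □

## 4. Conclusions and Outlook

Concerning (Q1), passing from $\lambda=1$ to $\lambda=2$ can raise the size of a formulation from $O(n)$ to $2^{\Theta(n)}$. Large coefficients, auxiliary variables, and semidefinite constraints do not prevent this. For the sets of Theorem 5, every relaxation of subexponential size even misclassifies almost every half-integral point. The constant $\gamma$ from our proof is very small, and we do not determine the best one.

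Concerning (Q2), we found the exact value of $\lambda$ at which tours, stable sets, and cuts start to need exponential size. For knapsacks, our method does not reach $\lambda=2$. Suppose a half-integral point $z$ and a binary point $x$ both meet the capacity exactly and agree in the integral coordinates of $z$. Then $2z-x$ is feasible too, so $z$ lies in the knapsack polytope. Our rounding argument relies on infeasible grid points that do have such feasible roundings, so this case needs a different approach.
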